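# Bounding the Error of Rank-One Binary Matrix Factorization via a Midpoint Identity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank-one approximation is a basic step in extracting patterns from binary data. Shen, Ji, and Ye proved that every optimal extreme point of a certain linear program is binary and has at most twice as many mismatches as a best binary rank-one approximation. Their proof uses total unimodularity, the Hoffman–Kruskal theorem, and several counting lemmas. In this paper, we prove the same theorem, for the same algorithm, in two short steps that use none of these tools. A polynomial identity shows that a fractional extreme point would be the midpoint of two distinct feasible points. The factor of two then comes from comparing the maximum of two nonnegative numbers with their mean. The argument also gives the ratio $2/(1+\min\{1,\lambda\})$ for the regularized problem with any parameter $\lambda\ge0$, and it covers the minimum cut implementation for $0\le\lambda\le1$.

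**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization - Linear Programming

**General Terms:** Algorithms, Theory

**Keywords:** Rank-one binary approximation, extreme point, approximation ratio, regularization, minimum cut

## 1. INTRODUCTION

Purchase records, word occurrences, and black-and-white images are naturally stored as binary matrices. A pattern in such data is a set of rows together with a set of columns, or equivalently an outer product of two binary vectors. PROXIMUS [9] organizes a data set by extracting such patterns recursively. For a matrix $\mathbf A\in\{0,1\}^{m\times n}$, each extraction seeks $\mathbf x\in\{0,1\}^m$ and $\mathbf y\in\{0,1\}^n$ that minimize the number of mismatches

$$E(\mathbf x,\mathbf y)=\|\mathbf A-\mathbf x\mathbf y^T\|_F^2 .$$

This problem is NP-hard [2, 3].

Shen, Ji, and Ye [13] introduced an algorithm, LPIT, that solves a linear program (LP) by the simplex method and then improves the solution iteratively. Their main theorem bounds its error by twice the optimum. To show that the LP solution is binary, they combine the Heller–Tompkins criterion, a lemma on determinants, and the Hoffman–Kruskal theorem. To bound the error, they relate four optimization problems and apply three counting lemmas. Beckerleg and Thompson [1] extend the theorem to matrices with missing entries, using the same total unimodularity and the same count. These two proofs are the closest earlier work, and they are the ones we compare against. A weighted version of the problem is studied in [11].

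Other algorithms also achieve a factor of two. Shi, Wang, and Shi [14] round a different LP, whose extreme points are half-integral by a theorem of Padberg [12]; see the account in [10]. Jiang et al. [8] take the best column of $\mathbf A$ as one factor. That method has a short analysis, but the analysis does not bound the error of LPIT, and the method does not achieve the regularized ratio of [13] (see Section 4).

In this paper, we analyze LPIT from first principles. The algorithms and their guarantees are due to [13], and our contribution is the proofs:

- In Section 3.3, one polynomial identity shows that every extreme point of the LP is binary. It replaces the entire unimodularity argument, including the two theorems cited for it.
- In Section 3.4, a term-by-term comparison gives the factor of two, with no intermediate programs or counting lemmas.
- In Sections 4 and 5, the same comparison gives the regularized bound for all $\lambda\ge0$, whose proof is omitted in [13], and the guarantee for minimum cuts when $0\le\lambda\le1$.

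Both steps adapt known ideas. Writing $t$ as the average of $t^2$ and $2t-t^2$ is a familiar way to show that the extreme points of the positive part of the unit ball of a $C^*$-algebra are projections, a fact that goes back to Kadison [7]. We apply this splitting with opposite signs to rows and columns. Random threshold rounding, a standard alternative to unimodularity for bipartite problems (see, e.g., [15]), also treats the two sides oppositely, whereas our argument needs only two explicit points. Losing a factor of two by charging half of an edge to each endpoint is in the spirit of Hochbaum's work on biclique problems and half-integrality [4, 5]. Our proofs do not invoke any of these results.

## 2. REFORMULATION AS A MINIMUM COST PROBLEM

Let $\Omega_1$ and $\Omega_0$ be the sets of positions $(i,j)$ at which $\mathbf A$ equals 1 and 0, respectively. For binary vectors we have $1-x_iy_j=\max\{1-x_i,1-y_j\}$, so

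$$E(\mathbf x,\mathbf y)=\sum_{\Omega_1}\max\{1-x_i,\;1-y_j\}+\sum_{\Omega_0}x_iy_j. \tag{1}$$

The program called LP2 in [13] has variables $x_i$, $y_j$, and one variable $z_{ij}$ for each $(i,j)\in\Omega_0$:

$$\begin{aligned}
\text{Maximize}\quad&\frac12\sum_{\Omega_1}(x_i+y_j)-\sum_{\Omega_0}z_{ij},\\
\text{subject to}\quad&x_i+y_j-z_{ij}\le1\quad\text{for }(i,j)\in\Omega_0,\\
&x_i,\;y_j,\;z_{ij}\in[0,1].
\end{aligned}$$

Let $P$ be its feasible region. Subtracting the objective from the constant $|\Omega_1|$ shows that LP2 minimizes over $P$ the cost

$$L(\mathbf x,\mathbf y,\mathbf z)=\sum_{\Omega_1}\frac{(1-x_i)+(1-y_j)}2+\sum_{\Omega_0}z_{ij}. \tag{2}$$

Given $\mathbf x\in[0,1]^m$ and $\mathbf y\in[0,1]^n$, the constraints say exactly that

$$z_{ij}\in[\ell_{ij},1],\qquad\text{where }\ell_{ij}=\max\{0,\;x_i+y_j-1\}\le 1. \tag{3}$$

When $\mathbf x$ and $\mathbf y$ are binary, $\ell_{ij}=x_iy_j$.

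## 3. ERROR-BOUNDED APPROXIMATIONS

### 3.1 The Relaxation

Every pair of binary vectors $\mathbf p,\mathbf q$ gives a point $(\mathbf p,\mathbf q,\mathbf{pq})\in P$, where $\mathbf{pq}$ denotes the array $(p_iq_j)_{(i,j)\in\Omega_0}$. At such a point, the cost (2) is the error (1) with each maximum replaced by a mean.

### 3.2 Approximation Algorithm

A point of $P$ is *extreme* if it is not the midpoint of two distinct points of $P$. As in [13], we use the simplex method only through the fact that it returns an optimal extreme point.

> **Algorithm 1: LPIT [13]**
>
> **Phase One.** Solve LP2 by the simplex method, obtaining an optimal extreme point $(\mathbf x,\mathbf y,\mathbf z)$.
>
> **Phase Two.** Alternately replace $\mathbf x$ or $\mathbf y$ by a binary vector that minimizes $E$ while the other is held fixed. Return $\mathbf x,\mathbf y$.

The analysis holds for any tie-breaking rule and any number of iterations in Phase Two.

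### 3.3 Solutions with the Binary Property

We first show that Phase One produces binary vectors, which is Theorem 3 of [13].

**THEOREM 1.** *Every extreme point of $P$ has all its coordinates in $\{0,1\}$.*

**PROOF.** Let $\mathbf v=(\mathbf x,\mathbf y,\mathbf z)$ be extreme. Each $z_{ij}$ is an endpoint of its interval (3), since otherwise this coordinate alone could move in both directions within $P$. Define

$$x_i^\pm=x_i\pm x_i(1-x_i),\qquad y_j^\pm=y_j\mp y_j(1-y_j).$$

These numbers lie in $[0,1]$, because each has the form $t^2$ or $1-(1-t)^2$ with $t\in[0,1]$. Expanding both sides verifies the identity

$$x_i^\pm+y_j^\pm-1=(x_i+y_j-1)\bigl(1\pm(y_j-x_i)\bigr). \tag{4}$$

The last factor is nonnegative. Hence the lower endpoints in (3) for $\mathbf x^\pm,\mathbf y^\pm$ are $\ell_{ij}^\pm=\ell_{ij}\bigl(1\pm(y_j-x_i)\bigr)$, and their average is $\ell_{ij}$.

Set $z_{ij}^\pm=1$ if $z_{ij}=1$, and $z_{ij}^\pm=\ell_{ij}^\pm$ otherwise. The points $\mathbf v^\pm=(\mathbf x^\pm,\mathbf y^\pm,\mathbf z^\pm)$ then lie in $P$ and have midpoint $\mathbf v$, so both equal $\mathbf v$. Thus $x_i(1-x_i)=y_j(1-y_j)=0$ for all $i,j$. It follows that $\mathbf x$ and $\mathbf y$ are binary, and so is each $z_{ij}\in\{x_iy_j,1\}$. □

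### 3.4 Analysis of Solution Quality

We can now prove the main theorem, Theorem 6 of [13].

**THEOREM 2.** *For every binary matrix $\mathbf A$, LPIT returns binary vectors $\mathbf x,\mathbf y$ with*

$$\|\mathbf A-\mathbf x\mathbf y^T\|_F^2\le2\min_{\mathbf p\in\{0,1\}^m,\;\mathbf q\in\{0,1\}^n}\|\mathbf A-\mathbf p\mathbf q^T\|_F^2 .$$

When the minimum is zero, this gives exact recovery.

**COROLLARY 3.** *If $\mathbf A$ is a binary matrix of rank one, the output of LPIT satisfies $\mathbf x\mathbf y^T=\mathbf A$.*

**PROOF OF THEOREM 2.** Let $(\mathbf x,\mathbf y,\mathbf z)$ be the point found in Phase One. It is binary by Theorem 1, so $z_{ij}\ge x_iy_j$ by (3). For $a,b\ge0$ we have $\max\{a,b\}\le a+b\le2\max\{a,b\}$. Comparing (1) and (2) term by term therefore gives, for all binary $\mathbf p,\mathbf q$,

$$E(\mathbf x,\mathbf y)\;\le\;2L(\mathbf x,\mathbf y,\mathbf z)\;\le\;2L(\mathbf p,\mathbf q,\mathbf{pq})\;\le\;2E(\mathbf p,\mathbf q),$$

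where the middle inequality is optimality for LP2. Phase Two keeps the vectors binary and never increases $E$. □

This completes the proof of the main theorem. The next two sections derive the other guarantees of [13].

## 4. REGULARIZATION

For $\lambda\ge0$, the regularized error is $E_\lambda(\mathbf x,\mathbf y)=E(\mathbf x,\mathbf y)+\lambda\|\mathbf x\|_2^2\|\mathbf y\|_2^2$. For binary vectors the added term is $\lambda\sum_{i,j}x_iy_j$, so

$$E_\lambda(\mathbf x,\mathbf y)=\sum_{\Omega_1}\bigl(1-(1-\lambda)x_iy_j\bigr)+(1+\lambda)\sum_{\Omega_0}x_iy_j. \tag{5}$$

The relaxed formulation ILP2 of [13], with its objective subtracted from $|\Omega_1|$, minimizes

$$L_\lambda(\mathbf x,\mathbf y,\mathbf z)=\sum_{\Omega_1}\Bigl(1-(1-\lambda)\frac{x_i+y_j}2\Bigr)+(1+\lambda)\sum_{\Omega_0}z_{ij} \tag{6}$$

over the binary points of $P$. By Theorem 1, any extreme point that minimizes $L_\lambda$ over $P$ solves ILP2. The following is Theorem 12 of [13].

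**THEOREM 4.** *Let $\mathbf A$ be binary, let $\lambda\ge0$, and let $(\mathbf x,\mathbf y,\mathbf z)$ be any optimal solution of ILP2. Then, for all binary $\mathbf p,\mathbf q$,*

$$E_\lambda(\mathbf x,\mathbf y)\le\frac{2}{1+\min\{1,\lambda\}}\,E_\lambda(\mathbf p,\mathbf q).$$

**PROOF.** At a binary point of $P$, we have $z_{ij}\ge x_iy_j$ on $\Omega_0$. On $\Omega_1$, the summands of (5) and (6) agree if $x_i=y_j$, and otherwise they are $1$ and $(1+\lambda)/2$, respectively.

If $\lambda\le1$, put $c=2/(1+\lambda)\ge1$. Term-by-term comparison and optimality give

$$E_\lambda(\mathbf x,\mathbf y)\le cL_\lambda(\mathbf x,\mathbf y,\mathbf z)\le cL_\lambda(\mathbf p,\mathbf q,\mathbf{pq})\le cE_\lambda(\mathbf p,\mathbf q).$$

If $\lambda>1$, then $(1+\lambda)/2>1$ and every $\Omega_1$ summand of (5) is at least 1. Hence

$$E_\lambda(\mathbf x,\mathbf y)\le L_\lambda(\mathbf x,\mathbf y,\mathbf z)\le L_\lambda(\mathbf 0,\mathbf 0,\mathbf 0)=|\Omega_1|\le E_\lambda(\mathbf p,\mathbf q).\qquad\square$$

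The bound also holds for the algorithm rLPIT of [13], whose second phase applies alternating minimization to $E_\lambda$.

**Remark.** Choosing the best column, as in [8], does not achieve this ratio. Let $\lambda=1/2$, and let $\mathbf A$ consist of three all-ones rows stacked on the $4\times4$ identity matrix. The empty pattern costs 16. If $\mathbf x$ is column $k$ of $\mathbf A$, then setting $y_k=1$ lowers the cost by 2, and setting any other $y_j=1$ leaves it unchanged. The best column therefore costs 14. The $3\times4$ block of ones costs 10, and $14/10>4/3$.

## 5. EFFICIENT APPROXIMATION

For $0\le\lambda\le1$, the following network is constructed in [13] by a technique from [6]. It has a source $s$, a sink $t$, a node $r_i$ for each row, and a node $c_j$ for each column. Its links are:

- $s\to r_i$, with capacity $\frac{1-\lambda}2\sum_j\mathbf A_{ij}$;
- $c_j\to t$, with capacity $\frac{1-\lambda}2\sum_i\mathbf A_{ij}$;
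- $r_i\to c_j$, with capacity $1+\lambda$, for each $(i,j)\in\Omega_0$.

The $s$-$t$ cuts correspond bijectively to pairs of binary vectors: $x_i=1$ exactly when $r_i$ is on the source side, and $y_j=1$ exactly when $c_j$ is on the sink side.

**PROPOSITION 5.** *For $0\le\lambda\le1$, the vectors $\mathbf x,\mathbf y$ given by any minimum $s$-$t$ cut satisfy the bound of Theorem 4.*

**PROOF.** The three kinds of links cross from the source side to the sink side exactly when $x_i=0$, $y_j=0$, and $x_iy_j=1$, respectively. The capacity of the cut is therefore

$$\frac{1-\lambda}2\sum_{\Omega_1}(2-x_i-y_j)+(1+\lambda)\sum_{\Omega_0}x_iy_j=L_\lambda(\mathbf x,\mathbf y,\mathbf{xy})-\lambda|\Omega_1|.$$

By (3), $\mathbf z=\mathbf{xy}$ is the cheapest feasible choice for given binary $\mathbf x,\mathbf y$. A minimum cut thus solves ILP2, and Theorem 4 applies. □

## 6. CONCLUSION

We have given a self-contained proof of the factor-of-two guarantee of Shen, Ji, and Ye for rank-one binary approximation. Identity (4) shows that the extreme points of their linear program are binary. The error bound follows because the program replaces a maximum of two nonnegative numbers by their mean. The same two observations give the regularized bound for every $\lambda\ge0$ and the guarantee for the minimum cut implementation for $0\le\lambda\le1$.
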